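# A square-root law for importance sampling from minimal cut sets in hybrid systems with a grace period

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid system usually survives the loss of a minimal cut set for some time, called its grace period. We determine what this delay costs in rare event simulation. The components are independent, with unavailabilities at most 1/2 and constant rates that are bounded on the time scale of the grace period. The mission lasts at least five grace periods. The physical model is a black box that cannot fail with less than one grace period of total downtime, and does fail after an uninterrupted outage of that length. From the minimal cut sets we build an unbiased importance sampling estimator whose relative variance is bounded independently of the failure probability. If the cut sets have order at most $k$ and the problem has size polynomial in $k$, a fixed relative accuracy costs $e^{O(\sqrt k)}$. Under the gap exponential time hypothesis no algorithm achieves $e^{o(\sqrt k)}$, even for identical components. The cost is polynomial when the failure rates are $O(1/k)$ per grace period, whereas approximation remains NP-hard for rates at most $k^{-\vartheta}$, for every $\vartheta<1$.

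## 1. Introduction

When the cooling of a fuel pool stops, the water takes many hours to heat up and evaporate, and a repair during that time prevents the accident. Such delays are a main reason to model a plant by a piecewise deterministic Markov process (PDMP) [6] rather than by a fault tree alone. The optimal importance distribution of a PDMP is determined by its committor function [5]. Chennetier, Chraibi, Dutfoy and Garnier [4] approximate this function from the minimal cut sets (MCS) and minimal path sets (MPS), prove a central limit theorem for a fixed system, and observe large variance reductions. Fault trees are used in a similar way for splitting in [3]. These works raise the question studied here: does the fault tree suffice to simulate the failures of a *large* hybrid system efficiently?

For static systems it does. The coverage method of Karp, Luby and Madras [14] estimates the probability of a union of listed cut sets in polynomial time, however small it is. Polynomial schemes also exist for the unreliability of graphs [13] and hypergraphs [19], and for failure frequencies [10]. None of these quantities involves the duration of an outage. For dynamic models, the classical bounded relative error theorems [11, 18] fix the system and let its failure rates tend to zero. Analytical methods that include grace periods, such as [2], approximate the failure probability one cut set at a time. We know of no earlier guarantee for grace periods that is subexponential in the order of the cut sets, and of no corresponding hardness of approximation result.

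**Contribution.** We answer the question for independent components with constant rates, under Hypotheses 1.1 and 1.2 below. The difficulty is governed by

$$\kappa=\max_{C\ \mathrm{MCS}}\ \sum_{i\in C}\lambda_i\mu_i\tau^2 ,$$

where $\lambda_i$ and $\mu_i$ are the failure and repair rates and $\tau$ is the grace period.

We construct importance functions (IFs) that give relative variance $e^{O(\sqrt\kappa)}$ for problems of size polynomial in $\kappa$. The relative variance is polynomial when $\kappa$ is at most logarithmic in the size (Theorem 3.1). Conversely, approximating the failure probability within a factor $e^{c\sqrt\kappa}$ is NP-hard, even when both the MCS and the MPS are listed. For fixed rates, our running time is optimal up to the constant in the exponent under the gap exponential time hypothesis (Theorem 3.3).

Two ideas are borrowed. The correction for multiple witnesses of a failure comes from [14]. Drawing the components one at a time, guided by cut sets, was used for static networks in [15]. The main new tool is an inequality for the path of one component (Lemma 2.1). We apply it inductively, in the manner of generalized Hölder inequalities [9].

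**Structure.** The rest of Section 1 describes the model. Section 2 constructs the IFs. Section 3 gives the algorithm and the two main theorems, and Section 4 explains how to carry out its steps. Section 5 shows the square root at work in voting systems, and Section 6 concludes. The main proofs are in the appendix.

### 1.1. Modeling hybrid systems with a grace period

We take the grace period as the unit of time, so $\tau=1$. The mission is the interval $[0,T]$.

**Components.** There are $n$ independent components, all working at time $0$. The status $\xi_i(t)$ is $1$ if component $i$ is broken and $0$ otherwise. It jumps to $1$ at rate $\lambda_i>0$ and to $0$ at rate $\mu_i\ge0$. Put

$$p_i(t)=\frac{\lambda_i\big(1-e^{-(\lambda_i+\mu_i)t}\big)}{\lambda_i+\mu_i},\qquad \rho_i(t)=\frac{\lambda_i+\mu_ie^{-(\lambda_i+\mu_i)t}}{\lambda_i+\mu_i}.$$

These are the probabilities of being broken at time $t$ when starting from the working and the broken status, respectively. The function $p_i$ is increasing and concave, with $p_i(0)=0$. The function $\rho_i$ is nonincreasing.

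**Fault tree.** We are given the list of the $m\ge1$ minimal cut sets, each nonempty and of order at most $k$. The system is *down* when every component of some MCS is broken. Let $D(t)$ be the total time spent down during $[0,t]$.

**System failure.** The failure event $\mathcal D$ is determined by the status paths, and possibly by independent auxiliary randomness. We write $\pi_0$ for the law of the trajectory.

**Hypothesis 1.1 (Components and mission).** We have $T\ge5$. For a constant $\gamma\ge1$ and all $i$, we have $\lambda_i+\mu_i\le\gamma$ and $p_i(T)\le1/2$.

**Hypothesis 1.2 (Grace period).** Almost surely:

1. if the system fails, then $D(T)\ge1$;
2. if the system is down throughout $[T-1,T]$, then it fails.

Nothing else is assumed about the flow of the PDMP or the dimension of its position. Hypothesis 1.2 covers the *local* grace period (one outage of length $1$), the *global* one (total downtime $1$), and their combination in [4, Section 5.1]. It also covers a temperature that starts at its operating equilibrium, rises by an autonomous law during outages, and relaxes toward equilibrium otherwise.

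**Objective and cost.** We want $P=\pi_0(\mathcal D)$ with a given relative error. Upper bounds count operations on real numbers, random draws, and calls to the physical model.

### 1.2. Importance sampling and the cut set approximation

The probability that a given MCS $C$ is broken throughout $[T-1,T]$ is explicit. By Hypothesis 1.2,

$$P\ \ge\ P_*:=\max_C\prod_{i\in C}p_i(T-1)\,e^{-\mu_i}. \tag{1.1}$$

An unbiased estimator with values in $[0,RP_*]$ therefore has relative variance at most $R$. In a static system, the union bound gives $R=m$. That argument fails here, because one outage may pass through many cut sets in turn.

With $L=mkT$, our substitute for the union bound is $\log R=O(\Psi)$, where

$$\Psi=\log L+\sqrt{\frac{\kappa\,\log L}{\log(2+\kappa/\log L)}}. \tag{1.2}$$

## 2. Importance functions built on the minimal cut sets

### 2.1. Inspection schedules

Put $a=\lceil10\gamma\rceil$. Choose integers $N\ge1$ and $q$ with

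$$q\ge2a\gamma^2Ne^N, \tag{2.1}$$

and set

$$h=\frac1{2\gamma k},\qquad \delta=\frac{1-h}{q},\qquad T_0=T-q\delta,\qquad Q=a(q+1)+q .$$

A *schedule* consists of *anchors* $0\le t_0<\dots<t_q\le T$, with gaps $x_l=t_l-t_{l-1}\ge\delta$, and of shifts $u_1,\dots,u_q\in[0,1)$. The block $[t_{l-1},t_l)$ is *short* if $x_l\le\delta(1+\frac1{2N})$, and *long* otherwise.

Each block carries $N$ *probes*. In a short block they are placed at the times

$$t_{l-1}+(u_l+j)x_l/N,\qquad j=0,\dots,N-1.$$

In a long block they are all placed at $t_{l-1}$.

Anchors and probes are called *inspections* and are counted with multiplicity. An inspection $y$ has exponent $\alpha_y=a$ if it is an anchor, and $\alpha_y=1/N$ if it is a probe. The exponents sum to $Q$.

### 2.2. The importance functions

Define weights $w_i>0$ by

$$w_i^Q=p_i(T_0)\,e^{-q(\mu_i\delta-\eta_i)},\qquad \eta_i=\frac{5\lambda_i\mu_i\delta^2}{N}. \tag{2.2}$$

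The committor of [4, 5] conditions on the trajectory up to a given time. We condition instead on the entire paths of the first $i$ components. For $0\le i\le n$, put

$$S_i(y)=\sum_C\ \prod_{j\in C,\,j\le i}\xi_j(y)\prod_{j\in C,\,j>i}w_j,\qquad U_i=\prod_yS_i(y)^{\alpha_y}. \tag{2.3}$$

The first function is the constant $U_0=(\sum_C\prod_{j\in C}w_j)^Q$. The last one satisfies $U_n\ge1$ if the system is down at every inspection, and $U_n=0$ otherwise.

Suppose that $U_{i-1}>0$. Let $b_y$ be the fraction of $S_{i-1}(y)$ that comes from cut sets not containing $i$. Then

$$\frac{U_i}{U_{i-1}}=\prod_y\Big(b_y+(1-b_y)\frac{\xi_i(y)}{w_i}\Big)^{\alpha_y}. \tag{2.4}$$

**Lemma 2.1 (One-component inequality).** *Assume Hypothesis 1.1 and (2.1). For every schedule, every $i$ and all numbers $b_y\in[0,1]$, the right-hand side of (2.4) has expectation at most $1$.*

The proof is in Appendix A.1. Thus $(U_i)$ is a supermartingale, however the cut sets overlap.

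## 3. Algorithm and non-asymptotic properties

### 3.1. Estimation procedure

1. **Schedule phase.** Draw a schedule uniformly.
2. **Simulation phase.** For $i=1,\dots,n$, compute $z_i=\mathbb E_{\pi_0}[U_i/U_{i-1}\mid\xi_1,\dots,\xi_{i-1}]$. Draw the path $\xi_i$ with density $U_i/(z_iU_{i-1})$ with respect to its nominal law. Then run the physical model once.
3. **Estimation phase.** Let $\mathcal W$ be the event that the system is down at every anchor, that $D(t_l)-D(t_{l-1})\ge\delta$ for all $l$, and that $D(t_q)\le1$. Let $g_l$ be the measure of the set of shifts $u_l$ for which the simulated system would be down at all probes of block $l$. Return $\widehat P=0$ outside $\mathcal D\cap\mathcal W$, and otherwise

$$\widehat P=\Big(\frac{T_0}{h}\Big)^{q+1}\frac1{g_1\cdots g_q}\cdot\frac{U_0\,z_1\cdots z_n}{U_n}. \tag{3.1}$$

### 3.2. Variance bound

**Theorem 3.1 (Upper bound).** *Under Hypotheses 1.1 and 1.2 and condition (2.1), the estimator is unbiased and*

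$$0\le\widehat P\le\overline P:=(4\gamma kT)^{q+1}\,m^Q\,e^{5\kappa/(qN)}\,P_* . \tag{3.2}$$

*With $N$ and $q$ chosen as in (4.1), there is a constant $A$, depending only on $\gamma$, such that*

$$P_*\le P\le\overline P\le e^{A\Psi}P_*\qquad\text{and}\qquad\operatorname{Var}\widehat P\le e^{A\Psi}P^2 . \tag{3.3}$$

*Accepting the trajectory with probability $\widehat P/\overline P$ gives an exact sample of the zero-variance distribution $\pi_0(\cdot\mid\mathcal D)$, after at most $e^{A\Psi}$ trials on average.*

The proof is in Appendix A.2. One replica takes one call to the physical model and an expected number of operations polynomial in $n$, $m$ and $T$ (Section 4).

**Corollary 3.2 (Cost).** *Fix $\gamma$ and assume Hypotheses 1.1 and 1.2. A relative error $\varepsilon\in(0,1)$ is achieved with probability at least $3/4$ at expected cost:*

1. *$\varepsilon^{-2}e^{O(\sqrt k)}$, if $n$, $m$ and $T$ are polynomial in $k$;*
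2. *$\varepsilon^{-2}(nmT)^{O(1)}$, if $\kappa=O(\log L)$, and in particular if $\max_i\lambda_i=O(1/k)$.*

*Proof.* Average $\lceil4\varepsilon^{-2}e^{A\Psi}\rceil$ replicas and apply Chebyshev's inequality. The quantity $\Psi$ increases with $\kappa$, and $\kappa\le\gamma^2k/4$. Hence $\Psi=O(\sqrt k)$ in the first case. In the second case $\Psi=O(\log L)$. ∎

### 3.3. Optimality

We use the randomized forms of two standard conjectures. The exponential time hypothesis (ETH) excludes deciding 3-SAT with $g$ clauses in time $2^{o(g)}$ [12]. Gap-ETH [8, 16] excludes this even under the promise that either the formula is satisfiable or every assignment violates a fraction $\epsilon_0$ of the clauses, for some fixed $\epsilon_0>0$.

**Theorem 3.3 (Lower bound).** *Consider systems with a local grace period, identical components with $\mu=1$ and rational $\lambda\in(0,1]$, sizes $n,m\le2k$, and $T=5n$. The input lists both the MCS and the MPS. There are absolute constants $c,c'>0$ with the following properties.*

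1. *Approximating $P$ within a factor $e^{c\sqrt\kappa}$ is NP-hard for each fixed $\lambda$. It is also NP-hard on the instances with $\lambda\le k^{-\vartheta}$, for each fixed $\vartheta\in(0,1)$.*
2. *Fix $\lambda$. Under Gap-ETH, no randomized algorithm running in time $2^{o(\sqrt k)}$ approximates $P$ within a factor $2$ with probability $2/3$. Under ETH, none does so in time $2^{\sqrt k/(\log k)^{c'}}$.*

The proof is in Appendix A.3. These systems satisfy Hypotheses 1.1 and 1.2 with $\gamma=2$. The theorem applies to every algorithm, so it covers every family of IFs and every way of tuning them, including those of [4].

For fixed $\lambda$, the explicit quantity $P_*$ is within a factor $e^{O(\sqrt k)}$ of $P$ on these systems, by (3.3). Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time method improves the order of that exponent.

## 4. Implementation guidelines

**Parameters.** With $\omega=\kappa/\log L$, take

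$$N=\big\lceil\tfrac14\log(2+\omega)\big\rceil,\qquad q=\Big\lceil\max\big\{2a\gamma^2Ne^N,\ \sqrt{\omega/N}\big\}\Big\rceil. \tag{4.1}$$

**Schedule.** Sort $q+1$ independent uniform points of $[0,T_0]$, number them from $0$, and add $l\delta$ to point $l$. The shifts are independent and uniform.

**Component paths.** The density (2.4) is a product over finitely many times. A backward recursion on two states gives $z_i$, and a forward pass draws the statuses at the inspections.

The rest of the path follows the nominal law given these statuses. To draw it, view the status as refreshed at rate $\lambda_i+\mu_i$ by independent Bernoulli variables of mean $\lambda_i/(\lambda_i+\mu_i)$. Between two prescribed statuses, decide by Bayes' rule whether a refresh occurs. If so, draw a nonempty Poisson set of refresh times and give the last refresh the prescribed value. The quantities $D(t_l)$ and $g_l$ are then lengths of finite unions of intervals.

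**State-dependent rates.** Suppose that the true rates are bounded functions of the PDMP state, with $\tilde\lambda_i\le\lambda_i$ and $\tilde\mu_i\ge\mu_i$. True statuses $\tilde\xi_i\le\xi_i$ can be built from the independent ones as follows.

- Copy each failure of $\xi_i$ with probability $\tilde\lambda_i/\lambda_i$, and copy every repair.
- While $\xi_i=1$, add failures at rate $\tilde\lambda_i$ and repairs at rate $\tilde\mu_i-\mu_i$.

If the true system needs a downtime of $1$ to fail, its failure implies $D(T)\ge1$. Unbiasedness and (3.2) use only this part of Hypothesis 1.2, so they remain valid. The inequality $P\ge P_*$, and with it our bound on the relative variance, can be lost.

## 5. An example: voting systems

Take $s$ identical components with $\mu=1$ and $\lambda\le1$, all broken at time $0$. Kill the process when two of them work. The number of working components then has generator

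$$\begin{pmatrix}-s&s\\ \lambda&-(s-1)-\lambda\end{pmatrix}\ \ge\ \begin{pmatrix}-s&s\\ \lambda&-s\end{pmatrix}\quad\text{entrywise}.$$

The off-diagonal entries are nonnegative, so exponentiation preserves the inequality. Its upper left entry gives

$$\mathbb P(\text{at most one component works at each time of }[0,1])\ge e^{-s}\cosh\sqrt{\lambda s}. \tag{5.1}$$

Keeping $s-1$ specified components broken has probability only $e^{-(s-1)}$. The gain comes from brief repairs of many different components. Its exponent is the spectral radius of a weighted star; see [1] for such eigenvalues in the discrete cube.

**Proposition 5.1 (Sharpness of $\Psi$).** *Fix $\lambda\in(0,1]$, $\mu=1$ and $T=5$. Consider $r$ groups of $s$ components, the system being down when each group has at most one working component. Under Hypothesis 1.2, for all $s\ge s_0(\lambda)$ and all $r\ge1$,*

$$P\ge e^{\Psi/6}P_* .$$

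*Proof.* Here $k=r(s-1)$, $m=s^r$ and $P_*=(p(4)/e)^k$. Require all components to be broken at time $4$, and apply (5.1) to each group. For large $s$,

$$P/P_*\ge\Big(\frac{p(4)}{2e}\,e^{\sqrt{\lambda s}}\Big)^r\ge e^{r\sqrt{\lambda s}/2}.$$

For large $s$ we also have $\log L\le3r\log s$ and $\kappa/\log L\ge\sqrt s$. Therefore $\Psi\le3r\log s+r\sqrt{6\lambda s}\le3r\sqrt{\lambda s}$. ∎

Thus (1.2) has the right order even for superpolynomial lists of cut sets. Summing over the cut sets gains only the factor $m=s^r$, so the sum still underestimates $P$ by a factor $e^{\Omega(r\sqrt{\lambda s})}$.

## 6. Conclusion

Under Hypotheses 1.1 and 1.2, with $\gamma$ fixed, we have shown the following.

1. The best single cut set determines the failure probability within a factor $e^{O(\Psi)}$, and voting systems attain this order.
2. Explicit IFs turn this inequality into an unbiased estimator and an exact sampler of failure trajectories.
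3. For problems of size polynomial in $k$, the cost is $e^{O(\sqrt k)}$. Under Gap-ETH it cannot be $e^{o(\sqrt k)}$.

**Practical scope.** These are complexity results. The constant $A$ is large, rounding errors are not analyzed, and we make no claim of numerical superiority over [4] on small systems.

**Dependent components.** The spent fuel pool of [4] has standby components and temperature-dependent rates. For such systems, Section 4 gives only unbiasedness and an absolute bound. We have not determined their complexity, nor the optimal dependence on $\gamma$.

## Appendix A

### A.1. Proof of Lemma 2.1

We drop the index $i$.

**Step 1: the weight.** We have $\lambda\mu\le\gamma^2/4$, and (2.1) gives $q\ge54\gamma^3N$. Hence $q\eta\le1/40$ and $\mu\delta\le1/10$. Since $p(T_0)\le1/2$,

$$-Q\log w\ \ge\ \mu q\delta+\tfrac12\ \ge\ \big(\mu q\delta+\tfrac14\big)\Big(1+\frac1{5\gamma}\Big)\ \ge\ \big(\mu q\delta+\tfrac14\big)\frac{Q}{aq}.$$

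It follows that

$$w^a\le e^{-\mu\delta-\delta/4},\qquad 1-w\ge\frac1{4Q}\ge\frac1{8aq}. \tag{A.1}$$

**Step 2: working periods.** Start from $\xi(0)=1$. Consider a path with $\xi(x)=1$ whose working periods in $(0,x)$ have lengths $\ell_1,\dots,\ell_j$. With respect to the positions and lengths of these periods, its density is $e^{-\mu x}\prod_r\lambda\mu e^{(\mu-\lambda)\ell_r}$.

Drop the requirement that the periods be disjoint, and sum the resulting exponential series. For any $f\ge0$,

$$\mathbb E\Big[\xi(x)\prod_rf(\ell_r)\ \Big|\ \xi(0)=1\Big]\le\exp\Big(-\mu x+\lambda\mu e^{\mu x}\int_0^x(x-\ell)f(\ell)\,d\ell\Big). \tag{A.2}$$

Taking $f=1$ gives

$$\rho(x)\le e^{-\mu x+\lambda\mu x^2}\qquad\text{if }\mu x\le\tfrac12. \tag{A.3}$$

Apply this at $x=\delta(1+\frac1{2N})\le\frac32\delta$. Since $\frac94\lambda\delta\le\frac1{2N}$ and $\rho$ is nonincreasing,

$$\rho(x)\le e^{-\mu\delta}\qquad\text{for all }x\ge\delta\big(1+\tfrac1{2N}\big). \tag{A.4}$$

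**Step 3: a short block.** Let $F_l$ be the product of the factors in (2.4) over the probes of block $l$. We always have $F_l\le1/w$. We claim that, for a short block,

$$\mathbb E\big[F_l\,\xi(t_l)\mid\xi(t_{l-1})=1\big]\le w^{-1}e^{-\mu\delta+\eta}. \tag{A.5}$$

Let $\bar b$ be the mean of $b_y$ over the $N$ probes.

Suppose first that $\bar b(1-w)\ge\lambda\mu\delta^2$. The arithmetic–geometric mean inequality gives

$$F_l\le w^{-1}\big(1-\bar b(1-w)\big)\le w^{-1}e^{-\lambda\mu\delta^2}.$$

Then (A.5) follows from $\rho(x_l)\le\rho(\delta)$ and (A.3).

Otherwise, (A.1) and (2.1) give $\bar b\le2a\gamma^2/q\le e^{-N}/N$. Every probe of the block then has $b_y^{1/N}\le e^{-1}$. Thus $F_l\le w^{-1}e^{-J}$, where $J$ counts the probes at which the component works.

A working period of length $\ell$ contains at least $\lfloor N\ell/x_l\rfloor$ probes. Apply (A.2) with $f(\ell)=e^{-\lfloor N\ell/x_l\rfloor}$. As $\delta\le x_l\le\frac32\delta$, the exponent in (A.2) is at most

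$$-\mu\delta+\frac{\lambda\mu\,e^{0.15}x_l^2}{N(1-e^{-1})}\le-\mu\delta+\eta .$$

This proves (A.5).

**Step 4: the anchors.** Write the factor of each anchor as a product of $a$ factors with exponent $1$, and let each of them have its own parameter $b$. The expectation is affine in each such parameter, so it suffices to treat the values $0$ and $1$.

The factor of $t_l$ is then either $1$ or at most $w^{-a}\xi(t_l)$. Call the anchor *required* in the second case, that is, when one of its parameters is $0$.

Suppose that $q+1-j\ge1$ anchors are required. The first of them is at time at most $T-(q-j)\delta=T_0+j\delta$. By concavity and $T_0\ge4$, the component is broken there with probability at most $p(T_0)e^{j\delta/4}$.

There are $q-j$ pairs of successive required anchors. If a pair bounds a single short block, use (A.5). Otherwise (A.4) applies to its gap. Bound all remaining factors $F_l$ by $1/w$. By the Markov property, the expectation is at most

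$$w^{-Q+aj}\,p(T_0)\,e^{j\delta/4}\,e^{-(q-j)(\mu\delta-\eta)}=\big(w^ae^{\delta/4+\mu\delta-\eta}\big)^j\le1,$$

where we used (2.2) and (A.1).

**Step 5: no required anchor.** Bound each geometric mean $F_l$ by the corresponding arithmetic mean, and expand the product. We obtain a convex combination of terms

$$w^{-j}\,\mathbb P(\xi=1\text{ at }j\text{ given points in distinct blocks}),\qquad0\le j\le q.$$

The term with $j=0$ equals $1$. For $j\ge1$, keep every third point. The kept points are at least $2\delta$ apart, so (A.4) bounds the probability by $p(T)e^{-\mu\delta(j/3-1)}$.

On the other hand, $Q\ge10q$ and $p(T_0)\ge\frac45p(T)$. Hence

$$w^j\ge\big(\tfrac45p(T)\big)^{1/10}e^{-\mu\delta j/10}.$$

Each term with $j\ge1$ is therefore at most $e^{1/10}(5/4)^{1/10}2^{-9/10}<1$. ∎

### A.2. Proof of Theorem 3.1

**Unbiasedness.** Almost surely $t_0>0$, so every $z_i$ is positive. Given the schedule, the simulated trajectory has density $U_n/(U_0z_1\cdots z_n)$ with respect to $\pi_0$. This density is positive exactly when the system is down at all inspections.

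For a bounded function $f$ of the trajectory, it follows that

$$\mathbb E[\widehat Pf]=\mathbb E\Big[\mathbf 1_{\mathcal D}\,f\,\Big(\frac{T_0}h\Big)^{q+1}\mathbf 1_{\mathcal W}\prod_{l=1}^q\frac{\mathbf 1\{\text{down at all probes of block }l\}}{g_l}\Big], \tag{A.6}$$

where, on the right, the trajectory has law $\pi_0$ and is independent of the schedule.

On $\mathcal W$, a long block has $g_l=1$. In a short block the system is up for a time at most $x_l-\delta\le x_l/(2N)$. The shifts that place some probe at such a time have measure at most $(N/x_l)\cdot x_l/(2N)$. Thus

$$g_l\ge1/2\quad\text{on }\mathcal W. \tag{A.7}$$

Integrating over the shifts removes the product in (A.6).

Now fix a trajectory in $\mathcal D$, so that $D(T)\ge1$. The map $t\mapsto D(t)$ sends Lebesgue measure on the down times to Lebesgue measure on $[0,D(T)]$. The anchor vectors satisfying $\mathcal W$ therefore have the same volume as the increasing vectors in $[0,1]^{q+1}$ with gaps at least $\delta$. That volume is $h^{q+1}/(q+1)!$.

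The set of all anchor vectors has volume $T_0^{q+1}/(q+1)!$. Integrating over the anchors gives

$$\mathbb E[\widehat Pf]=\mathbb E_{\pi_0}[\mathbf 1_{\mathcal D}f]. \tag{A.8}$$

**The pointwise bound.** Lemma 2.1 gives $z_i\le1$, and the simulated trajectory has $U_n\ge1$. With (A.7),

$$\widehat P\le(2\gamma kT)^{q+1}2^q\,U_0,\qquad U_0\le m^Q\max_C\prod_{i\in C}w_i^Q .$$

Since $T_0=T-1+h$, concavity gives $p_i(T_0)\le p_i(T-1)e^{h/4}$. By (2.2),

$$\prod_{i\in C}w_i^Q\le P_*\,e^{kh(1/4+\gamma)}\,e^{5\kappa/(qN)}\le2P_*\,e^{5\kappa/(qN)} .$$

This proves (3.2).

**The choice of parameters.** Under (4.1),

$$Ne^N\le eN(2+\omega)^{1/4}=O\big(1+\sqrt{\omega/N}\big).$$

Thus $q=O(1+\sqrt{\omega/N})$, with a constant depending only on $\gamma$. Also $\kappa/(qN)\le\sqrt{\omega/N}\,\log L$. Hence

$$\log(\overline P/P_*)=O\big((1+\sqrt{\omega/N})\log L\big)=O(\Psi).$$

Together with (1.1), $P=\mathbb E\widehat P\le\overline P$ and $\mathbb E\widehat P^2\le\overline PP$, this proves (3.3). By (A.8), a trial is accepted with probability $P/\overline P$, and an accepted trajectory has law $\pi_0(\cdot\mid\mathcal D)$. ∎

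### A.3. Proof of Theorem 3.3

**The source problem.** Fix $\epsilon\in(0,1]$ and $d\ge1$. An instance of *gap vertex cover* is a graph with $v$ vertices and edge set $E$, where $1\le|E|\le dv$, together with an integer $\nu$. In a positive instance, some vertex cover has at most $\nu$ vertices. In a negative instance, every vertex cover has at least $\nu+2\epsilon v$ vertices.

We use two published polynomial-time reductions.

- For some $\epsilon_0>0$, 3-SAT with $g$ clauses reduces to its version with gap $\epsilon_0$ and $g(\log g)^{O(1)}$ clauses [7].
- For every $\epsilon_0>0$ there are $\epsilon$ and $d$ such that the version with gap $\epsilon_0$ and $g$ clauses reduces to gap vertex cover with $v=O(g)$ [17].

**The system.** Put

$$p=\frac\lambda{1+\lambda},\qquad j=\lceil6/\epsilon\rceil,\qquad\beta=j^2,\qquad\theta=\beta\Big(1+\log\frac1p\Big).$$

Choose a multiple $s$ of $|E|$ such that $G=\sqrt{\lambda s}$ satisfies

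$$2d\theta v/\epsilon\le G\le4d\theta v/\epsilon. \tag{A.9}$$

This is possible because $\lambda|E|\le dv$.

The system has a *core* $K$ of $s$ components, shared equally among the edges. It also has a separate group $B_y$ of $\beta$ components for each vertex $y$. Its MCS are $K$ and the sets

$$(K\setminus\{i\})\cup B_y,\qquad i\in K,\quad y\text{ an endpoint of the edge of }i.$$

Its MPS are the pairs of core components, and the triples formed by some $i\in K$ and one component from each of the two groups at its edge.

We have $k=s-1+\beta$, $m=2s+1$ and $n=s+\beta v$. Since $s\ge\beta v$, we get $n,m\le2k$ and $\kappa\le2G^2$. With $T=5n$, the construction takes time polynomial in $v$ and $1/\lambda$. Define

$$H=(p/e)^s\,e^{G-\theta\nu}.$$

**Positive instances.** Require the core and the groups of a vertex cover to be broken at time $T-1$. Then require these groups to stay broken until $T$, and the core never to have two working components during $[T-1,T]$. The system is down throughout that interval. Since $(1-e^{-(T-1)})^n\ge1/2$, inequality (5.1) gives

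$$P\ge H/4. \tag{A.10}$$

**Negative instances: the core.** An outage of length $1$ contains an interval $I$ of length $1-1/s$ that starts at a multiple of $1/s$. There are at most $sT$ such intervals. By monotone coupling, we may bound the probability of being down throughout $I$ using stationary components.

Condition on the paths of all groups. Let $Y_t$ be the set of vertices whose group is entirely broken at time $t$, and let $\varphi(Y)$ be the fraction of edges covered by $Y$. The core states that make the system down at time $t$ form a star. Its center is the all-broken state, and its $s\varphi(Y_t)$ leaves each have one working component.

The core generator, killed outside this star, is self-adjoint for the stationary law. Its symmetric form has diagonal entries at most $-(s-1)$, and entries $\sqrt\lambda$ on the edges of the star. Its largest eigenvalue is therefore at most

$$-(s-1)+G\sqrt{\varphi(Y_t)}.$$

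Every such star has stationary mass at most $p^s(1+s/\lambda)$. Multiply the $L^2$ norms of the killed semigroups over the intervals on which $Y_t$ is constant, and apply the Cauchy–Schwarz inequality at the two ends. The conditional probability of being down throughout $I$ is at most

$$e^2\Big(1+\frac s\lambda\Big)\Big(\frac pe\Big)^s\exp\int_IG\sqrt{\varphi(Y_t)}\,dt. \tag{A.11}$$

In a negative instance, every vertex set $Y$ satisfies

$$0\le G\sqrt{\varphi(Y)}\le G-\theta(\nu+\epsilon v)+\theta|Y|. \tag{A.12}$$

This is clear if $|Y|\ge\nu+\epsilon v$. Otherwise $Y$ leaves more than $\epsilon v$ edges uncovered, since adding one endpoint of each uncovered edge gives a cover. Then $\varphi(Y)\le1-\epsilon/d$, and (A.9) gives $G\sqrt{\varphi(Y)}\le G-\theta v$. This suffices because $\nu+\epsilon v\le v$.

Insert (A.12) in (A.11), and extend the integral to a unit interval. Let $\sigma$ be the time in $[0,1]$ during which one stationary group is entirely broken. Independence of the groups yields

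$$P\le e^2sT(1+s/\lambda)\,H\,e^{-\epsilon\theta v}\big(\mathbb Ee^{\theta\sigma}\big)^v. \tag{A.13}$$

**Negative instances: one group.** The variable $\sigma$ is the average, over $u\in[0,1)$, of the fraction of the times $(u+l)/j$, $0\le l<j$, at which the group is entirely broken. Jensen's inequality and stationarity give

$$\mathbb Ee^{\theta\sigma}\le\sum_{\Lambda\subset\{0,\dots,j-1\}}e^{\theta|\Lambda|/j}\ \mathbb P\big(\text{the group is entirely broken at }l/j\text{ for all }l\in\Lambda\big).$$

For nonempty $\Lambda$, the probability is at most $\big(p\,\rho(1/j)^{|\Lambda|-1}\big)^\beta$. By (A.3), $\rho(1/j)\le e^{-1/j+1/j^2}$. Moreover $e^{\theta|\Lambda|/j}\le p^{-\beta}e^{\beta|\Lambda|/j}$. Each term is thus at most $e^{2\beta/j}=e^{2j}$, and

$$\mathbb Ee^{\theta\sigma}\le e^{3j}\le e^{\epsilon\theta/2}.$$

Since $1/\lambda\le e^\theta$, the prefactor $e^2sT(1+s/\lambda)$ in (A.13) is $e^{O(\theta+\log v)}$. Hence, for $v\ge v_0(\epsilon,d)$ and every $\lambda\in(0,1]$,

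$$P\le\tfrac14H\,e^{-\epsilon\theta v/3}\le\tfrac14H\exp\Big(-\frac{\epsilon^2\sqrt\kappa}{17d}\Big). \tag{A.14}$$

The last step uses (A.9) and $\kappa\le2G^2$.

**Conclusion.** The number $H$ can be computed within a factor $2$ in polynomial time. By (A.10) and (A.14), an approximation of $P$ within a factor $\exp(\epsilon^2\sqrt\kappa/(40d))$ decides gap vertex cover for all large $v$. The two cited reductions prove part 1 for fixed $\lambda$.

For $\lambda=v^{-\ell}$ with $\ell$ a fixed integer, the construction is still polynomial, and $k\le v^{\ell+3}$ for large $v$. Choosing $\ell\ge3\vartheta/(1-\vartheta)$ gives $\lambda\le k^{-\vartheta}$. This completes part 1.

For fixed $\lambda$ we have $k=\Theta(v^2)$. A factor-2 approximation in time $2^{o(\sqrt k)}$ would solve the gap version of 3-SAT in time $2^{o(g)}$, contrary to Gap-ETH. Starting from ordinary 3-SAT, we have $v\le g(\log g)^{O(1)}$. For $c'$ large enough, time $2^{\sqrt k/(\log k)^{c'}}$ is then $2^{o(g)}$, contrary to ETH. ∎
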